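# The Working Dimension of Newton Methods for Strongly Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many variables a Newton method must keep nonzero at one time in order to solve a continuously differentiable, strongly monotone complementarity problem whose solution has $s$ positive components. Let $\kappa$ be the condition number on a ball about the solution. We first give a deterministic penalty method that uses at most $\lceil((1+\varepsilon)\kappa+10/\varepsilon)s\rceil$ nonzero variables. It converges globally at a linear rate independent of the problem size, and quadratically if the Jacobian is locally Lipschitz. When the Jacobian has scaled Lipschitz constant $Q$, a randomized method needs only $\lceil2\sqrt Q\,\rceil s$ nonzero variables and polynomially many evaluations, although its arithmetic cost is exponential in $s$. Finally, we prove that the order $\min\{\kappa,\sqrt Q\}s$ is optimal among methods with polynomially many evaluations, provided this minimum exceeds an absolute constant. With no bound on $Q$, the leading term $\kappa s$ is exact as $\kappa\to\infty$.

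*Key words:* Nonlinear complementarity, Newton method, penalty, sparsity, lower bound.

## 1. Introduction

For a mapping $F:R^n\to R^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

For strongly monotone $F$, Taji, Fukushima and Ibaraki [14] gave a globally convergent Newton method whose subproblems have $n$ variables. Li and Zeng [8] used a penalty function to obtain smaller subproblems, in which the variables with $F_i(x)>0$ are set to zero. Their main theorems assert global convergence, and quadratic convergence under an additional concavity condition.

The reduction in [8] comes with no bound. Let $b=(0,1,\dots,1)^T/\sqrt{n-1}$ and $F(x)=(I+be_1^T-e_1b^T)(x-e_1)$. The condition number is $\sqrt2$ and the solution $e_1$ has one positive component. Yet $F(0)<0$, so the subproblem at the origin has all $n$ variables.

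A bound on the size of the linear systems alone would say little, since a projection method solves none. We therefore say that a method has *working dimension* $m$ if, apart from the starting point, it evaluates $F$ and its derivatives only at points with at most $m$ nonzero components. It may read all components of $F$ and store vectors of length $n$.

Semismooth Newton methods [2] already converge globally and quadratically without concavity or strict complementarity. Matching upper and lower rates for higher-order methods on monotone problems were found recently [16, 17]. These works do not restrict the working dimension. Thresholding methods for sparse solutions of complementarity problems appear in [13, 18], and a proximal Newton method with sparse iterates for statistical minimization problems appears in [9].

The closest quantitative results that we know concern sparse minimization. To compete with the best vector having $s$ nonzero components, hard thresholding uses $O(\kappa^2s)$ variables [7], and Axiotis and Sviridenko [1] use $(128\kappa+2)s$. Lin, Mirrokni and Woodruff [10] showed, under a complexity hypothesis, that polynomial-time methods cannot lower the exponent of the restricted condition number below one. In those papers the comparison vector need not be a global minimizer. On the other hand, their algorithms rely on the decrease of an objective with gradient $F$, which does not exist when $F'$ is nonsymmetric.

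Let $s$ be the number of positive components of the solution $x^*$, let $\mu$ be the modulus of strong monotonicity, and let $R\ge\|x^0-x^*\|$. Let $L$ and $H$ be Lipschitz constants of $F$ and $F'$ within distance $4R$ of $x^*$. Put $\kappa=L/\mu$ and $Q=HR/\mu$. We prove the following.

1. Under the assumption of the global theorem of [8], for each $\varepsilon\in(0,1/2]$, any working dimension $m\ge((1+\varepsilon)\kappa+10/\varepsilon)s$ suffices. For fixed $\varepsilon$, accuracy $\rho$ takes $O(\kappa\log(2\kappa R/\rho))$ iterations. The subproblems are linear systems of order at most $m$, and eventually of order $s$. Convergence is superlinear, and quadratic if $F'$ is locally Lipschitz. If no constants are known, global and fast local convergence still hold with $m<30\kappa s$.
2. If $H$ is finite and the constants are known, working dimension $m=\lceil2\sqrt Q\,\rceil s$ suffices from the origin, however large $\kappa$ is. The expected number of evaluations is $O(m\log(2n\kappa R/\rho))$. This result counts evaluations only, and the arithmetic is exponential in $s$.
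3. Once $\min\{\kappa,\sqrt Q\}$ is large, working dimension $\min\{\kappa,\sqrt Q\}s/11$ forces a number of evaluations exponential in $s$. For large $\kappa$ and unrestricted $Q$, so does working dimension $\lfloor(1-\varepsilon)\kappa\rfloor s$. These bounds are unconditional and cover randomized methods.

Section 2 derives a penalty inequality and states the first algorithm. Section 3 proves its global and local convergence. Section 4 treats the randomized method, and Section 5 proves the lower bound.

## 2. The Penalty Inequality and the Algorithm

Norms are Euclidean, $e=(1,\dots,1)^T$, and $x_+=\max\{x,0\}$. Let $\Sigma_m$ be the set of $x\ge0$ with at most $m$ nonzero components, where $m\ge n$ is allowed. The vector $\Pi_m(a)$ keeps the $m$ largest components of $a_+$ and sets the others to zero. It is a nearest point of $\Sigma_m$ to $a$.

Our standing assumption is that of [8].

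**Assumption (A).** $F$ is continuously differentiable, and for some $\mu>0$,

$$(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2,\qquad\forall x,y.$$

Then (1.1) has a unique solution $x^*$ (see [4]), and

$$F(y)^T(y-x^*)\ge\mu\|y-x^*\|^2,\qquad\forall y\ge0. \tag{2.1}$$

Put $S=\{i\mid x_i^*>0\}$ and $s=\max\{1,|S|\}$. Given $x^0\ge0$ and a positive number $R\ge\|x^0-x^*\|$, put

$$B=\{x\ge0\mid\|x-x^*\|\le4R\},\qquad L=\max_{x\in B}\|F'(x)\|,\qquad\kappa=L/\mu.$$

All estimates remain valid if $s$ and $L$ are replaced by upper bounds. For a scale $\ell>0$ define the residual

$$r(x)=\|\min\{x,F(x)/\ell\}\|.$$

We need a local form of the usual error bound.

**Lemma 2.1.** *If $x\in B$, then $r(x)\le(1+L/\ell)\|x-x^*\|$. If $x\ge0$ and $r(x)\le4R$, then*

$$\|x-x^*\|\le\Big(1+\frac{\ell+L}{\mu}\Big)r(x).$$

*Proof.* The first claim follows from $r(x^*)=0$ and the Lipschitz continuity of $F$ on $B$.

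For the second, let $J=\{i\mid x_i\le F_i(x)/\ell\}$. Put $\tilde x_i=x_i^*+x_i$ for $i\in J$ and $\tilde x_i=x_i^*$ otherwise. Then $\|\tilde x-x^*\|\le r(x)$, so $\tilde x\in B$. Let $h=x-\tilde x$. The product $(F_i(x)-F_i(x^*))h_i$ equals $-F_i(x)x_i^*\le0$ for $i\in J$, and is at most $F_i(x)h_i$ for $i\notin J$. Hence

$$\mu\|h\|^2\le(F(x)-F(x^*))^Th+(F(x^*)-F(\tilde x))^Th\le(\ell+L)r(x)\|h\|.$$

Finally, $\|x-x^*\|\le\|h\|+r(x)$. Q.E.D.

**Lemma 2.2.** *If $m\ge10s$, then $\|\Pi_m(a)-x^*\|\le\frac43\|a_+-x^*\|$ for every $a\in R^n$.*

*Proof.* We may assume that $a_+\notin\Sigma_m$. Let $t>0$ be the largest discarded component. At least $9s$ retained components lie outside $S$, so $9st^2\le\|a_+-x^*\|^2$. Discarding components outside $S$ does not increase the distance to $x^*$. Discarding components in $S$ increases it by at most $\sqrt s\,t$. Q.E.D.

Call $\theta$ a *level* of $z\ge0$ if either $\theta=0$ and $z\in\Sigma_m$, or

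$$\theta>0\quad\text{and}\quad\sum_i\min\{z_i,\theta\}=m\theta. \tag{2.2}$$

The next inequality compares $\Pi_m(a)$ with a point $z$ that may have many nonzero components. The loss consists of a linear term, which a penalty will cancel, and a quadratic term with coefficient about $s/m$.

**Proposition 2.3.** *Let $m>s$ and let $\theta$ be a level of $z\ge0$. Then for every $a\in R^n$,*

$$\|\Pi_m(a)-a\|^2\le\|z-a\|^2+2\theta e^T(z-x^*)+\frac{s}{m-s}\|z-x^*\|^2. \tag{2.3}$$

*Proof.* The case $\theta=0$ is immediate. For $\theta>0$ we use unbiased sparsification, as in [15]. The vector with components $\pi_i=\min\{z_i/\theta,1\}$ lies in the polytope $\{\pi\in[0,1]^n\mid e^T\pi=m\}$, whose vertices are 0–1 vectors. Hence there is a random set $T$ of $m$ indices with $\Pr(i\in T)=\pi_i$.

Put $\xi_i=\max\{z_i,\theta\}$ for $i\in T$ and $\xi_i=0$ otherwise. Then $\xi\in\Sigma_m$ and $\mathbb E\xi=z$, so

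$$\|\Pi_m(a)-a\|^2\le\mathbb E\|\xi-a\|^2=\|z-a\|^2+V,\qquad V=\sum_iz_i(\theta-z_i)_+.$$

By (2.2),

$$V+m\theta^2=\sum_i\big[z_i(\theta-z_i)_++\theta\min\{z_i,\theta\}\big].$$

The $i$-th term is $2\theta z_i-z_i^2$ if $z_i\le\theta$, and $\theta^2$ otherwise. It is therefore at most $\theta^2$ and at most $2\theta z_i$. Using the first bound on $S$ and the second outside $S$, we obtain

$$V-2\theta e^T(z-x^*)\le-(m-s)\theta^2+2\theta\sum_{i\in S}(x_i^*-z_i)\le-(m-s)\theta^2+2\theta\sqrt s\,\|z-x^*\|.$$

Maximizing the last expression over $\theta$ gives (2.3). Q.E.D.

The algorithm carries an auxiliary point $z^k$, at which $F$ is not evaluated for $k\ge1$, and an average $g^k$ of past values of $F/\ell$. Steps 1 and 2 adapt Popov's form of the extragradient method [12]. The index set in Step 3 follows the identification technique of [3].

**Algorithm 1.** Initial. Choose a positive integer $m$, $\ell>0$, $\alpha\in(0,1/8]$ and $x^0\ge0$. Put $G=F/\ell$, $\eta=\alpha^2/4$, $z^0=x^0$, $g^0=G(x^0)$ and $k=0$.

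Step 1. If $r(x^k)=0$, stop. Otherwise put $y^k=\Pi_m(z^k-g^k/2)$.

Step 2. Put $w=z^k-\eta G(y^k)$. If $w_+\in\Sigma_m$, put $\theta_k=0$. Otherwise choose $\theta_k>0$ with

$$\sum_i\min\{(w_i/\theta_k-2\eta)_+,1\}=m. \tag{2.4}$$

Put

$$z^{k+1}=(w-2\eta\theta_ke)_+,\qquad g^{k+1}=(1-\alpha)g^k+\alpha G(y^k).$$

Step 3. Put $W_k=\{i\mid x_i^k>\sqrt{r(x^k)}\}$. If $|W_k|>m$, put $\hat x^k=x^k$. Otherwise solve

$$x_i^k+p_i=0\quad(i\notin W_k),\qquad F_i(x^k)+\nabla F_i(x^k)^Tp=0\quad(i\in W_k), \tag{2.5}$$

and put $\hat x^k=(x^k+p)_+$.

Step 4. Let $x^{k+1}$ be a point of least residual among $x^k,y^k,\hat x^k$. Increase $k$ by one and return to Step 1.

The left side of (2.4) is continuous in $\theta_k$. It exceeds $m$ for small $\theta_k$ and vanishes for large $\theta_k$, so a root exists. It is piecewise linear in $1/\theta_k$, so a root can be found by sorting. In both cases of Step 2, $\theta_k$ is a level of $z^{k+1}$.

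System (2.5) reduces to a linear system of order $|W_k|$, which is nonsingular by (A). Every point other than $x^0$ at which $F$ or $F'$ is evaluated lies in $\Sigma_m$. Thus the working dimension is $m$.

## 3. Global and Local Convergence

If Algorithm 1 stops, it has found $x^*$. The estimates below apply for as long as it runs. Put

$$K=\frac\ell\mu+\frac1\alpha,\qquad\gamma=\frac{\alpha^3}{2K},$$

and consider the conditions

$$\ell\ge\frac{L}{\sqrt{1-6\alpha}},\qquad m\ge s+\frac{Ks}{1-\alpha}. \tag{3.1}$$

They imply $K\ge9$ and $m\ge10s$. Let $\bar G(x)$ be the value of $G$ at the projection of $x$ onto $B$. Under (3.1), $\bar G$ has Lipschitz constant $\sqrt{1-6\alpha}\le1$ on $R^n$. Define

$$E_k=\|g^k-\bar G(z^k)\|^2,\qquad\Phi_k=(1+\gamma)\|z^k-x^*\|^2+\frac\alpha4E_k.$$

**Lemma 3.1.** *Under (A) and (3.1), $y^k\in B$ and $\Phi_{k+1}\le\Phi_k/(1+\gamma)$ for all $k$.*

*Proof.* Suppose that the claims hold for all indices below $k$. Since $\Phi_0\le(1+\gamma)R^2$, we have $\|z^k-x^*\|\le R$. The vector $g^k$ is a convex combination of values of $G$ on $B$, so $\|g^k-G(x^*)\|\le4R$. Since $x^*=(x^*-G(x^*)/2)_+$, Lemma 2.2 gives

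$$\|y^k-x^*\|\le\frac43\Big(\|z^k-x^*\|+\frac12\|g^k-G(x^*)\|\Big)\le4R. \tag{3.2}$$

Thus $y^k\in B$.

Now omit the index $k$, and mark the index $k+1$ by a prime. Put $d=z'-z$ and $u=y-z'$. The point $z'$ is the projection of $z-\eta(G(y)+2\theta e)$ onto $R^n_+$. The projection inequality and (2.1) give

$$\begin{aligned}\frac{\|z'-x^*\|^2-\|z-x^*\|^2+\|d\|^2}{2\eta}&\le(G(y)+2\theta e)^T(x^*-z')\\&\le-\frac\mu\ell\|y-x^*\|^2+G(y)^Tu-2\theta e^T(z'-x^*).\end{aligned}$$

Proposition 2.3, applied to $z'$ with $a=z-g/2$, gives

$$\|u\|^2+(g+2d)^Tu\le2\theta e^T(z'-x^*)+\frac{1-\alpha}K\|z'-x^*\|^2.$$

On adding these inequalities, the penalty terms cancel:

$$\begin{aligned}\frac{\|z'-x^*\|^2-\|z-x^*\|^2+\|d\|^2}{2\eta}\le{}&-\frac\mu\ell\|y-x^*\|^2+\frac{1-\alpha}K\|z'-x^*\|^2\\&+(G(y)-g-2d)^Tu-\|u\|^2.\end{aligned} \tag{3.3}$$

By Young's inequality and $\frac1{2(1-\alpha)}\le\frac12+\alpha$,

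$$(G(y)-g-2d)^Tu\le\frac{1-\alpha}2\|G(y)-g\|^2+\Big(\frac12+2\alpha\Big)\|u\|^2+\frac{\|d\|^2}\alpha. \tag{3.4}$$

Next, $G(y)=\bar G(y)$ and $\|g-\bar G(z')\|^2\le(1+\alpha/2)E+(1+2/\alpha)\|d\|^2$. The definition of $g'$ therefore yields

$$\begin{aligned}E'+\alpha(1-\alpha)\|G(y)-g\|^2&=(1-\alpha)\|g-\bar G(z')\|^2+\alpha\|G(y)-\bar G(z')\|^2\\&\le\Big(1-\frac\alpha2\Big)E+\frac2\alpha\|d\|^2+\alpha(1-6\alpha)\|u\|^2.\end{aligned} \tag{3.5}$$

Divide (3.5) by $2\alpha$ and combine it with (3.3) and (3.4). The terms in $\|d\|^2$ can be dropped because $1/\alpha+1/\alpha^2\le1/(2\eta)$. We obtain

$$\begin{aligned}&\frac{\|z'-x^*\|^2-\|z-x^*\|^2}{2\eta}+\frac{E'-(1-\alpha/2)E}{2\alpha}\\&\qquad\le-\frac\mu\ell\|y-x^*\|^2-\alpha\|u\|^2+\frac{1-\alpha}K\|z'-x^*\|^2\le-\frac\alpha K\|z'-x^*\|^2.\end{aligned}$$

The last step uses the Cauchy–Schwarz inequality in the form

$$\|z'-x^*\|^2\le(\|y-x^*\|+\|u\|)^2\le K\Big(\frac\mu\ell\|y-x^*\|^2+\alpha\|u\|^2\Big).$$

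Multiplication by $2\eta=\alpha^2/2$ gives

$$\Phi'\le\|z-x^*\|^2+\Big(1-\frac\alpha2\Big)\frac\alpha4E\le\frac\Phi{1+\gamma}.$$

Q.E.D.

**Theorem 3.2.** *Let (A) and (3.1) hold. Then*

$$r(x^{k+1})\le\frac{4R}{\sqrt\alpha}(1+\gamma)^{-k/2},\qquad\|x^k-x^*\|\le2Kr(x^k). \tag{3.6}$$

*In particular, let $0<\varepsilon\le1/2$, $\alpha=\varepsilon/8$, $\ell=L/\sqrt{1-6\alpha}$ and*

$$m\ge\Big((1+\varepsilon)\kappa+\frac{10}\varepsilon\Big)s. \tag{3.7}$$

*Then for $0<\rho\le R$ we have $\|x^k-x^*\|\le\rho$ after*

$$O\Big(\varepsilon^{-3}(\kappa+\varepsilon^{-1})\log\frac{\kappa R}{\varepsilon\rho}\Big)$$

*iterations, with an absolute implied constant.*

*Proof.* By (3.2) and $\|g^k-G(x^*)\|\le\sqrt{E_k}+\|z^k-x^*\|$,

$$\|y^k-x^*\|\le2\|z^k-x^*\|+\frac23\sqrt{E_k}\le\Big(4+\frac{16}{9\alpha}\Big)^{1/2}\Phi_k^{1/2}\le\frac{2R}{\sqrt\alpha}(1+\gamma)^{-k/2}.$$

Since $r(x^{k+1})\le r(y^k)\le2\|y^k-x^*\|$, the first bound in (3.6) follows. Since $r(x^k)\le r(x^0)\le2R$, Lemma 2.1 gives the second.

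For the stated parameters,

$$(1-\alpha)^2(1-6\alpha)\ge1-\varepsilon\ge(1+\varepsilon)^{-2},\qquad1+\frac1{\alpha(1-\alpha)}\le\frac{10}\varepsilon.$$

Hence (3.7) implies (3.1). The iteration count follows from (3.6) and $K=O(\kappa+1/\varepsilon)$. Q.E.D.

The local result needs neither concavity nor strict complementarity.

**Theorem 3.3.** *Let (A) hold. Suppose that Algorithm 1, with any admissible parameters, generates an infinite sequence with $r(x^k)\to0$. Then $W_k=S$ for all large $k$, and $x^k\to x^*$ Q-superlinearly. If $F'$ is Lipschitz continuous near $x^*$, the convergence is Q-quadratic.*

*Proof.* Lemma 2.1 gives $\|x^k-x^*\|=O(r(x^k))$, so $x^k\to x^*$. For $i\in S$ we have $x_i^k\to x_i^*>0$, while $x_i^k=O(r(x^k))$ for $i\notin S$. Thus $W_k=S$ for large $k$. Also $x^k\in\Sigma_m$ for large $k$, so $|W_k|\le m$ and (2.5) is solved.

For such $k$, the vector $h=x^k+p-x^*$ vanishes outside $S$. Since $F_i(x^*)=0$ on $S$, the vector $F'(x^k)h$ agrees on $S$ with

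$$\Delta_k=F(x^*)-F(x^k)-F'(x^k)(x^*-x^k).$$

Therefore $\mu\|h\|^2\le h^TF'(x^k)h=h^T\Delta_k$, and $\|\hat x^k-x^*\|\le\|h\|\le\|\Delta_k\|/\mu$. Step 4 and both parts of Lemma 2.1 now give

$$\|x^{k+1}-x^*\|=O(r(\hat x^k))=O(\|\Delta_k\|).$$

Finally, $\|\Delta_k\|=o(\|x^k-x^*\|)$, and $\|\Delta_k\|=O(\|x^k-x^*\|^2)$ in the Lipschitz case. Q.E.D.

**Remark 1.** If $F$ is affine, then $\Delta_k=0$, so under (3.1) the algorithm terminates. For $x^0\in\Sigma_m$, each iteration then costs $O(nm+n\log n+m^3)$ operations, even when the matrix is dense.

We now remove the need to know $\mu$, $L$ and $s$.

**Algorithm 2.** Put $\alpha=1/8$ and $\ell_0=\partial F_1(x^0)/\partial x_1$. For $j=0,1,\dots$, and within each $j$ for $i=0,\dots,j$, run Algorithm 1 from $x^0$ with $m=2^j$ and $\ell=2^i\ell_0$. Abandon the run and pass to the next pair as soon as

$$r(x^{k+1})>23m\Big(1+\frac1{1024m}\Big)^{-k/2}r(x^0). \tag{3.8}$$

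**Theorem 3.4.** *Let (A) hold, let $x^0\ne x^*$, and define $\kappa$ with $R=\|x^0-x^*\|$. Then Algorithm 2 makes finitely many runs, all with $m<30\kappa s$. The last run either stops at $x^*$ or has the convergence properties of Theorem 3.3.*

*Proof.* Since $\mu\le\ell_0\le L$, there are $i,j\ge0$ with $2L\le\ell<4L$ and $15\kappa s\le m<30\kappa s$. As $2^i<4\kappa\le m$, this pair is on the list. It has $K<4\kappa+8\le12\kappa\le m$ and $s+\frac87Ks\le15\kappa s$, so (3.1) holds.

For this pair, $\gamma\ge1/(1024m)$ and, by (3.6), $R\le2mr(x^0)$. Since $8\sqrt8<23$, (3.6) excludes (3.8). Hence this run or an earlier one is never abandoned. That run either stops or has $r(x^k)\to0$. Q.E.D.

## 4. A Working Dimension Independent of the Condition Number

Algorithm 1 uses the Jacobian only to accelerate the final iterations. We now use it to reduce the working dimension. In this section $x^0=0$, $\ell=L$, and the following holds.

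**Assumption (B).** For some $H>0$, we have $\|F'(x)-F'(y)\|\le H\|x-y\|$ on $B$.

The numbers $\mu,L,H,R$ and $s\le n$ are supposed known. Put

$$Q=\frac{HR}\mu,\qquad q=\lceil2\sqrt Q\,\rceil,\qquad t=\frac1{q+1}.$$

One evaluation of $F$ and $F'$ at $y$ determines the function

$$\psi_y(x)=\big(F(y)+tF'(y)(x-y)\big)^T(x-y)+\frac H2t^2\|x-y\|^3.$$

For $x,y\in B$ and $w=y+t(x-y)$, Taylor's formula gives

$$F(w)^T(x-y)\le\psi_y(x)\le F(w)^T(x-y)+Ht^2\|x-y\|^3. \tag{4.1}$$

The method evaluates at averages of candidate solutions, in the manner of Maurey's sampling argument [11].

**Algorithm 3.** Initial. Given $\rho\in(0,R]$, put $\rho_1=\rho/(6\kappa)$ and $h=\rho_1/(8\kappa\sqrt s)$. Let

$$C_0=\{x\in\Sigma_s\cap h\mathbb Z^n\mid\|x\|\le R\},\qquad k=0.$$

Step 1. Draw $q$ points independently and uniformly from $C_k$, and let $y^k$ be their mean. Evaluate $F(y^k)$ and $F'(y^k)$.

Step 2. Put $C_{k+1}=\{x\in C_k\mid\psi_{y^k}(x)<0\}$.

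Step 3. If $C_{k+1}$ is empty, return a point of least residual among $y^0,\dots,y^k$. Otherwise increase $k$ by one and return to Step 1.

The working dimension is $qs$. The first lemma uses a symmetry argument of the kind found in the sampling lemma of [5].

**Lemma 4.1.** *Given $C_k\ne\emptyset$, the expected value of $|C_{k+1}|$ is at most $(1-t)|C_k|$.*

*Proof.* Let $\xi_1,\dots,\xi_q$ be the points drawn and $y$ their mean. Let $\xi_0$ be a further independent uniform point of $C_k$. The mean of all $q+1$ points is $w=y+t(\xi_0-y)$.

The $q+1$ numbers $F(w)^T(\xi_j-w)$ sum to zero, so at least one is nonnegative. They have the same distribution, so $F(w)^T(\xi_0-w)\ge0$ with probability at least $t$. Since $\xi_0-w=(1-t)(\xi_0-y)$, (4.1) gives $\Pr(\psi_y(\xi_0)\ge0)\ge t$. This probability is the expected fraction of $C_k$ that is removed. Q.E.D.

Let $x^\circ$ be obtained by rounding each component of $x^*$ down to a multiple of $h$. Then

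$$x^\circ\in C_0,\qquad F(x^*)^Tx^\circ=0,\qquad\|x^\circ-x^*\|\le\frac{\rho_1}{8\kappa}.$$

**Lemma 4.2.** *If $y\ge0$, $\|y\|\le R$ and $\|y-x^*\|>\rho_1$, then $\psi_y(x^\circ)<0$.*

*Proof.* Put $D=\|x^\circ-y\|$ and $w=y+t(x^\circ-y)$. Then $D\ge7\rho_1/8$. Since both points are nonnegative, $D\le\sqrt2R$. We have $F(x^*)^T(x^\circ-w)=-F(x^*)^Tw\le0$, so strong monotonicity gives

$$F(w)^T(x^\circ-w)\le L\|x^\circ-x^*\|\,\|x^\circ-w\|-\mu\|x^\circ-w\|^2.$$

Divide by $1-t$ and use $t\le1/2$:

$$F(w)^T(x^\circ-y)\le\frac{\mu\rho_1}8D-\frac\mu2D^2\le-\frac5{14}\mu D^2.$$

On the other hand, $t^2\le1/(4Q)$ gives $Ht^2D^3\le\frac{\sqrt2}4\mu D^2$. Since $\sqrt2/4<5/14$, the claim follows from (4.1). Q.E.D.

**Theorem 4.3.** *Let (A) and (B) hold. Algorithm 3 has working dimension $m=\lceil2\sqrt Q\,\rceil s$. It stops with probability one, and its output is within distance $\rho$ of $x^*$. The expected number of evaluations of $F$ and $F'$ is*

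$$O\Big(m\log\frac{2n\kappa R}\rho\Big),$$

*with an absolute implied constant.*

*Proof.* By Lemma 4.1,

$$\Pr(C_k\ne\emptyset)\le\min\{1,(1-t)^k|C_0|\}.$$

Summing over $k$ bounds the expected number of iterations by $(q+1)(\ln|C_0|+2)$. Each point of $C_0$ is a sum of $s$ vectors $jhe_i$ with $0\le j\le R/h$. Thus $|C_0|\le(n(1+R/h))^s$, which gives the count.

When the algorithm stops, $x^\circ$ has been removed. By Lemma 4.2, some $y^k$ is within $\rho_1$ of $x^*$. By Lemma 2.1, the output has residual at most $2\rho_1$, and hence error at most $2(1+2\kappa)\rho_1\le\rho$. Q.E.D.

**Remark 2.** Replace Steps 1 and 2 of Algorithm 1, except for the stopping test, by a call of Algorithm 3 with $\rho=2^{-k}R$, and call its output $y^k$. Then $r(x^k)\to0$ with probability one, and the proof of Theorem 3.3 applies unchanged. This gives global and Q-quadratic convergence with working dimension $\lceil2\sqrt Q\,\rceil s$.

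**Remark 3.** The set $C_0$ has size exponential in $s$. We do not know whether this working dimension can be attained with polynomial arithmetic cost.

## 5. A Lower Bound

In this section a method may be adaptive and randomized, and its arithmetic is free. At an evaluation it receives $F$ and all its derivatives at a chosen point. That point has at most $m$ nonzero components, of either sign. The output is unrestricted.

We use Hoeffding's inequality [6]: if $X$ is a sum of independent variables lying in intervals of lengths $l_j$, then

$$\Pr(|X-\mathbb EX|>u)\le2\exp\Big(-2u^2\Big/\sum_jl_j^2\Big).$$

Fix $\varepsilon\in(0,1/2]$ and positive integers $s,m,n$ with

$$m\ge2^{16}\varepsilon^{-3}s,\qquad n\ge16m/\varepsilon. \tag{5.1}$$

Put $\delta=\varepsilon/8$, $a=\sqrt{s/m}$ and $b=\lceil1/(\delta a^2)\rceil$. Then $\delta\le1/16$, $a^2\le\delta^3/128$ and $m/\delta\le bs\le2m/\delta\le n$.

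Choose disjoint index sets $J_1,\dots,J_s$ of size $b$. Let $c$ have components $2a/\sqrt m$ on their union and zero elsewhere. For each choice of indices $i_j\in J_j$, put

$$v=\frac1{\sqrt s}\sum_{j=1}^se_{i_j},\qquad P=I-vv^T.$$

Then $\|v\|=1$, $c^Tv=2a^2$, and $A=\|c\|$ satisfies $8a\le A\le\delta/4$. Put

$$\tau=(2-\delta)a^2,\qquad\omega=(2+3\delta)a,\qquad\nu=\delta a^2/2.$$

Let $\chi$ be the convolution of $u\mapsto(u-\nu)_+$ with an even smooth probability density that is supported in $[-\nu,\nu]$ and bounded by $1/\nu$. Thus $\chi(u)=0$ for $u\le0$ and $\chi(u)=u-\nu$ for $u\ge2\nu$. Also $0\le\chi'\le1$ and $0\le\chi''\le1/\nu$. Define

$$\begin{aligned}\varphi(x)&=(1-\tau)v^Tx+c^Tx-\sqrt{\omega^2\|Px\|^2+\nu^2},\\F_v(x)&=x-c-\chi(\varphi(x))(v-c).\end{aligned} \tag{5.2}$$

**Lemma 5.1.** *$F_v$ is infinitely differentiable and $v$ solves NCP($F_v$). On all of $R^n$, a modulus of strong monotonicity of $F_v$ and Lipschitz constants of $F_v$ and $F_v'$ are*

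$$\mu=(1-7\delta)a^2,\qquad L=1+\delta,\qquad H=\frac3{\delta a^2}.$$

*Proof.* Since $\varphi(v)=1+\nu$, we have $F_v(v)=0$.

The gradient of $\varphi$ is $(1-\tau)v+c-h$, where $\|h\|\le\omega\le A$. Hence $F_v'(x)$ is a convex combination of $I$ and

$$M=I-(v-c)\nabla\varphi^T=P+\tau vv^T-vc^T+(1-\tau)cv^T+cc^T+(v-c)h^T.$$

This gives $\|M\|\le1+3A+2A^2\le1+\delta$.

For $d\in R^n$ put $\beta=v^Td$, $\zeta=c^Td$ and $\sigma=\|Pd\|$. Since $h$ is orthogonal to $v$, we have $|h^Td|\le\omega\sigma$. Minimizing over $\zeta$ and then using Young's inequality, we find

$$\begin{aligned}d^TMd&=\sigma^2+\tau\beta^2+\beta h^Td+\zeta^2-\zeta(\tau\beta+h^Td)\\&\ge\sigma^2+\tau\beta^2-\omega|\beta|\sigma-\tfrac12(\tau^2\beta^2+\omega^2\sigma^2)\\&\ge\Big(\delta-\frac{\omega^2}2\Big)\sigma^2+\Big(\tau-\frac{\tau^2}2-\frac{\omega^2}{4(1-\delta)}\Big)\beta^2.\end{aligned}$$

Our parameters satisfy

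$$\delta-\frac{\omega^2}2\ge a^2,\qquad\frac{\tau^2}2\le\delta a^2,\qquad\frac{\omega^2}{4(1-\delta)}\le(1+5\delta)a^2.$$

Therefore $d^TMd\ge(1-7\delta)a^2\|d\|^2$.

Finally, $\|\nabla\varphi\|\le1+2A$ and $\|\nabla^2\varphi\|\le\omega^2/\nu$. Thus

$$\|F_v''\|\le(1+A)\frac{(1+2A)^2+\omega^2}\nu\le\frac3{2\nu}=H.$$

Q.E.D.

**Lemma 5.2.** *If $x$ has at most $m$ nonzero components and $|v^Tx|\le2\delta a\|x\|$, then $F_v$ coincides near $x$ with the mapping $F_0(y)=y-c$.*

*Proof.* Sparsity gives $|c^Tx|\le2a\|x\|$. Also $\|Px\|\ge(1-2\delta a)\|x\|$. Since $2a(2+3\delta)\le1$,

$$\omega\|Px\|\ge(2+2\delta)a\|x\|\ge(1-\tau)v^Tx+c^Tx.$$

As $\nu>0$, it follows that $\varphi(x)<0$. Hence $\chi\circ\varphi$ vanishes near $x$. Q.E.D.

**Theorem 5.3.** *Let (5.1) hold. Each problem (5.2) has a solution of norm one with $s$ positive components, and*

$$\frac L\mu\le\frac m{(1-\varepsilon)s},\qquad\frac H\mu\le\frac{48}\varepsilon\Big(\frac ms\Big)^2. \tag{5.3}$$

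*For every method of working dimension $m$ that starts at the origin and makes at most $N$ evaluations, there is one of these problems on which*

$$\Pr\big(\|\mathrm{output}-x^*\|\le1/2\big)\le2(N+1)\exp\Big(-\frac{\varepsilon^2s^2}{64m}\Big). \tag{5.4}$$

*Proof.* The bounds (5.3) follow from Lemma 5.1, because $(1+\delta)(1-8\delta)\le1-7\delta$ and $1-7\delta\ge1/2$.

Choose the indices $i_j$ independently and uniformly. For a fixed $x$, the $j$-th summand of $v^Tx$ lies in an interval of length at most $\sqrt{2/s}\,\|x_{J_j}\|$. By Hoeffding's inequality,

$$|v^Tx-\mathbb E\,v^Tx|\le\delta a\|x\| \tag{5.5}$$

fails with probability at most $2\exp(-\delta^2a^2s)$. For every $x$ we have $|\mathbb E\,v^Tx|\le\|x\|/\sqrt b$. If $x$ has at most $m$ nonzero components, then

$$|\mathbb E\,v^Tx|\le\frac{\sqrt m}{b\sqrt s}\|x\|\le\delta a\|x\|.$$

Fix the random choices of the method and answer its queries as if the mapping were $F_0$. This determines at most $N$ evaluation points and an output $\bar x$, all independent of $v$. Except with the probability on the right of (5.4), inequality (5.5) holds at all these points.

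On that event, Lemma 5.2 and induction on the queries show that the method receives the same answers from $F_v$. It therefore returns $\bar x$. Moreover, $|v^T\bar x|\le(b^{-1/2}+\delta a)\|\bar x\|\le\|\bar x\|/2$, so

$$\|\bar x-v\|^2\ge\|\bar x\|^2-\|\bar x\|+1\ge\frac34.$$

Averaging over the random choices of the method proves (5.4) on average over $v$, and hence for some $v$. Q.E.D.

To compare the bounds, fix $\kappa$ and $Q$. Consider all problems with given global constants $\mu,L,H$ and a solution in $\Sigma_s$ of norm at most $R$, where $L/\mu\le\kappa$ and $HR/\mu\le Q$. The value $Q=\infty$ means that no Lipschitz condition is imposed on $F'$.

Call $\lambda$ *sufficient* if, for all $n$ and $s$, some method starting at the origin with working dimension at most $\lambda s$ solves each such problem to accuracy $R/2$ with probability at least $1/2$. Its number of evaluations must be bounded by a polynomial in $s$ and $\log n$, which may depend on $\kappa,Q,\lambda$. Let $\vartheta(\kappa,Q)$ be the infimum of the sufficient values.

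**Corollary 5.4.** *If $\min\{\kappa,\sqrt Q\}\ge2^{23}$, then*

$$\frac1{11}\min\{\kappa,\sqrt Q\}\le\vartheta(\kappa,Q)\le3\min\{\kappa,\sqrt Q\}.$$

*Moreover, $\vartheta(\kappa,\infty)/\kappa\to1$ as $\kappa\to\infty$.*

*Proof.* The upper bound follows from Theorem 3.2 with $\varepsilon=1/2$, and from Theorem 4.3 with Markov's inequality.

For the lower bound, let $j=\lfloor\min\{\kappa,\sqrt Q\}/10\rfloor$. Then $j\ge2^{19}$ and $j\ge\min\{\kappa,\sqrt Q\}/11$. Apply Theorem 5.3 with $\varepsilon=1/2$, $m=js$, $n=32m$ and $R=1$. By (5.3), its problems belong to the class. By (5.4), success with probability $1/2$ requires

$$N+1\ge\frac14\exp\Big(\frac s{256j}\Big).$$

This exceeds every polynomial in $s$ and $\log n$ as $s\to\infty$, so $\vartheta(\kappa,Q)\ge j$.

For $Q=\infty$, fix $\varepsilon\in(0,1/2]$ and use the same argument with $j=\lfloor(1-\varepsilon)\kappa\rfloor$ and $n=\lceil16m/\varepsilon\rceil$. Together with (3.7), it shows that for all large $\kappa$,

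$$\lfloor(1-\varepsilon)\kappa\rfloor\le\vartheta(\kappa,\infty)\le(1+\varepsilon)\kappa+\frac{10}\varepsilon+1.$$

Let $\kappa\to\infty$ and then $\varepsilon\to0$. Q.E.D.
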